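# The Worst-Case Risk of Nuclear Norm Regression Relative to Ridge Regression in the Gaussian Multivariate Linear Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yuan, Ekici, Lu and Monteiro proposed nuclear norm penalized least squares as a way to reduce dimension without giving up the accuracy of ridge regression. We determine, up to absolute constants, how much of that accuracy can be lost. We consider Gaussian errors, $q$ responses, a coefficient matrix of rank at most $r$ with $2\le r\le q$, and a fixed design with $p$ predictors whose Gram matrix has condition number at most $\kappa$. Both methods are given their best tuning parameter and are judged by in-sample prediction risk. For independent errors of equal variance, the factor by which the nuclear norm estimate can be worse is of order
$$1+\min\{\kappa^{1/3}(r/q)^{1/2},\ p/q\}.$$
The lower bound holds for every data-dependent tuning rule, and also for concave penalties on the singular values. For the Schatten $\alpha$-norm with $1\le\alpha\le2$, the exponent $1/3$ becomes $(2-\alpha)/(4-\alpha)$. We also find the exact order for the nuclear norm over error covariances with condition number at most $1+\eta\le2$. For any fixed $\eta>0$ and unrestricted $p$, the exponent of $\kappa$ jumps from $1/3$ to $1/2$.

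**Key words:** Ky Fan norm, ridge regression, oracle inequality, condition number, lower bound.

## 1 Introduction

Regression with several responses is usually stabilized either by reducing the rank of the coefficient matrix or by shrinking it. Consider the model
$$Y=XB+E,\tag{1}$$
where $X$ is a fixed $n\times p$ matrix of full column rank, $B$ is $p\times q$, and the rows of $E$ are independent $\mathcal N(0,\Sigma)$ vectors. Yuan, Ekici, Lu and Monteiro (2007) penalized least squares by the Ky Fan, or nuclear, norm of $B$, and called the method factor estimation and selection (FES). They placed it in a family of Schatten $\alpha$-norm penalties, between reduced rank regression ($\alpha=0$) and ridge regression ($\alpha=2$), and argued that it keeps the advantages of both. In their four simulated models, FES either beats ridge regression or trails it by at most about 21%. All four models have $p=q$ and $\Sigma=I$.

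The comparison with reduced rank regression has since been studied in depth. Bach (2008) analyzed rank consistency, and error bounds were given by Negahban and Wainwright (2011), Bunea, She and Wegkamp (2011) and Koltchinskii, Lounici and Tsybakov (2011). For $\Sigma=I$, Giraud (2011) bounds the prediction error of FES by the error of the best rank $r$ approximation plus a multiple of $\kappa r(p+q)$, where $\kappa$ is the condition number of $X'X$. Bounds of this kind do not settle the comparison with ridge regression, whose risk can be far below $r(p+q)$ when the predictors are correlated.

Comparisons with ridge regression that hold for every design and every coefficient are known for some linear estimates. With suitable tuning, principal components regression has at most 4 times the risk of ridge regression (Dhillon, Foster, Kakade and Ungar, 2013), and gradient flow has at most 1.69 times that risk (Ali, Kolter and Tibshirani, 2019). We know of no such result for FES. An elementary argument gives the factor $4\kappa$, because the FES path contains both the zero matrix and the least squares estimate. On the negative side, Dalalyan, Hebiri and Lederer (2017) and Zhang, Wainwright and Jordan (2017) constructed designs on which the Lasso predicts poorly for every tuning parameter. Their benchmark is the rate of subset selection.

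Here we find the exact order of the factor for FES, jointly in the dimensions, the rank, the condition number and the spread of the noise levels. When $\Sigma=I$, FES is within a constant of ridge regression on every design if $p=O(q)$. With many more predictors than responses it can lose a factor of order $\kappa^{1/3}$, and no more. The loss arises because FES shrinks strong factors proportionally less than weak ones. A penalty light enough to retain a weak factor can leave a strong factor almost unregularized.

Section 2 states the results. Sections 3 and 4 construct the two examples behind the lower bounds. Section 5 gives a tuning parameter that attains the upper bounds, and Section 6 discusses the consequences. Facts about Gaussian matrices are collected in the Appendix.

## 2 Efficiency Relative to Ridge Regression

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\sigma_j(\cdot)$ for the $j$th largest singular value. The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants. Let $S=X'X$ have eigenvalues $s_1\ge\dots\ge s_p>0$.

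For $1\le\alpha\le2$ and $0\le\lambda<\infty$, define
$$\widehat B_\alpha(\lambda)=\arg\min_{A}\Big\{\frac12\|Y-XA\|_F^2+\frac\lambda\alpha\sum_j\sigma_j(A)^\alpha\Big\},\tag{2}$$
and put $\widehat B_\alpha(\infty)=0$. As $\lambda$ varies, (2) traces the same path as least squares under a bound on the Schatten norm. FES is the case $\alpha=1$. The loss is $L(\widehat B)=\|X(\widehat B-B)\|_F^2$, and the risk of ridge regression is
$$R(\mu)=\mathbb E L(\widehat B_2(\mu))=\|\mu S^{1/2}(S+\mu I)^{-1}B\|_F^2+\operatorname{tr}(\Sigma)\sum_i\frac{s_i^2}{(s_i+\mu)^2}.\tag{3}$$
The first term is at most $\mu^2\operatorname{tr}(B'S^{-1}B)$.

Let $\rho_\alpha=\rho_\alpha(p,q,r,\kappa,\eta)$ be the smallest $\rho\ge1$ such that
$$\inf_\lambda\mathbb E L(\widehat B_\alpha(\lambda))\le\rho\,\inf_\mu R(\mu)\tag{4}$$
for all $n$, $X$, $B$ and $\Sigma$ satisfying
$$s_1/s_p\le\kappa,\qquad \operatorname{rank}(B)\le r,\qquad I\preceq\Sigma\preceq(1+\eta)I.$$
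The overall scale of $\Sigma$ is immaterial.

**Theorem 1** *For all $p\ge1$, $2\le r\le q$, $\kappa\ge1$ and $0\le\eta\le1$,*
$$\rho_1\asymp1+\min\Big\{\kappa^{1/3}\sqrt{\frac rq},\ \frac pq\Big\}+h,\qquad h=\min\Big\{\Big(\frac{\eta\kappa r}{q}\Big)^{1/2},\ \Big(\frac{\eta^2pr}{q^2}\Big)^{1/3}\Big\}.\tag{5}$$

**Theorem 2** *Let $\eta=0$. For all $p\ge1$, $2\le r\le q$, $\kappa\ge1$ and $1\le\alpha\le2$,*
$$\rho_\alpha\asymp1+\min\Big\{\kappa^{(2-\alpha)/(4-\alpha)}\sqrt{\frac rq},\ \frac pq\Big\}.\tag{6}$$

The proofs show that both theorems remain true if the left side of (4) is replaced by $\mathbb E\inf_\lambda L(\widehat B_\alpha(\lambda))$. The lower bounds therefore apply to cross validation, GCV and every other tuning rule.

To illustrate (5), take $r=q$ and write $N=p/q\ge1$. The order of $\rho_1$ is as follows.

| | $\kappa\le N^{2/3}$ | $N^{2/3}\le\kappa\le N$ | $N\le\kappa\le N^3$ | $\kappa\ge N^3$ |
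|---|---|---|---|---|
| $\eta=0$ | $\kappa^{1/3}$ | $\kappa^{1/3}$ | $\kappa^{1/3}$ | $N$ |
| $\eta=1$ | $\kappa^{1/2}$ | $N^{1/3}$ | $\kappa^{1/3}$ | $N$ |

Our starting point is that (2) is a ridge regression with a separate, data-dependent parameter in each response direction. Representations of this type underlie the GCV criterion of Yuan et al. (2007) and the algorithm of Argyriou, Evgeniou and Pontil (2008).

**Lemma 1** *Let $1\le\alpha<2$, $0<\lambda<\infty$, $\widehat B=\widehat B_\alpha(\lambda)$ and $G=X'(Y-X\widehat B)$. Let $v_1,\dots,v_q$ be orthonormal eigenvectors of $\widehat B'\widehat B$, and put $d_j=|\widehat Bv_j|$ and $\mu_j=\lambda d_j^{\alpha-2}\in(0,\infty]$.*

*(i) If $d_j>0$, then $Gv_j=\mu_j\widehat Bv_j$. Hence $\widehat Bv_j=(S+\mu_jI)^{-1}X'Yv_j$ for every $j$, the right side being zero when $\mu_j=\infty$.*

*(ii) If $\alpha=1$, then $\|G\|\le\lambda$. If $\alpha>1$ and $d_j=0$, then $Gv_j=0$.*

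*(iii) The map $Y\mapsto X\widehat B$ is 1-Lipschitz in the Frobenius norm.*

*Proof.* The matrix $G$ is a subgradient of the penalty at $\widehat B=\sum_{d_j>0}d_ju_jv_j'$. By the subdifferential formula for functions of singular values (Lewis, 1995), $G=\lambda\sum_{d_j>0}d_j^{\alpha-1}u_jv_j'+\lambda Z$. Here $Z=0$ if $\alpha>1$. If $\alpha=1$, then $\|Z\|\le1$, and $Zv_j=0$ and $Z'u_j=0$ whenever $d_j>0$. This gives (i) and (ii).

If $\widetilde B$ is computed from $\widetilde Y$, monotonicity of the subdifferential gives
$$\|X(\widehat B-\widetilde B)\|_F^2\le\langle Y-\widetilde Y,X(\widehat B-\widetilde B)\rangle,$$
and (iii) follows. ▮

## 3 Spiked Design

The first example applies to a class of estimates much larger than (2). For $1\le\alpha<2$ and $0<\gamma\le1$, call a matrix $\widehat B$ *$(\alpha,\gamma)$-stationary* if it has a reduced singular value decomposition $\sum_jd_ju_jv_j'$, with $d_1\ge d_2\ge\dots>0$, and there are numbers $g_j\ge0$ such that
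$$X'(Y-X\widehat B)v_j=g_ju_j,\qquad \frac{g_j}{d_j^{\alpha-1}}\ge\gamma\,\frac{g_i}{d_i^{\alpha-1}}\quad\text{for }i\le j.\tag{7}$$

By Lemma 1, every $\widehat B_\alpha(\lambda)$ is $(\alpha,1)$-stationary. Reduced rank regression is $(1,1)$-stationary, with $g_j=0$. So is every local minimizer of
$$\tfrac12\|Y-XA\|_F^2+\sum_j\phi(\sigma_j(A))$$
when $\phi$ is nondecreasing, concave and differentiable on $(0,\infty)$. Indeed, differentiating among matrices with the same row space gives $g_j=\phi'(d_j)$. This includes the Schatten penalties with exponent below one.

The example has $\ell$ strong factors and $\ell$ weak ones. Given $a,b\ge1$, let $D$ be the $p\times p$ matrix and $B$ the $p\times q$ matrix
$$D=\operatorname{diag}(bI_\ell,\ aI_\ell,\ I_{p-2\ell}),\qquad B=\operatorname{diag}(\beta_1I_\ell,\ \beta_2I_\ell,\ 0),\qquad \beta_1^2=\frac{bp}{a^2},\quad\beta_2^2=\frac pa.\tag{8}$$

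**Theorem 3** *Suppose that $\Sigma=I$, $2\le2\ell\le q\le p/16$, $D\preceq X'X\preceq2D$, $B$ is given by (8), and*
$$\gamma^2b^{2-\alpha}>80a^{4-\alpha}.\tag{9}$$
*Then $\inf_\mu R(\mu)\le2\ell q+6p\sqrt{\ell q}/a$. With probability at least $1-2e^{-p/50}$, every $(\alpha,\gamma)$-stationary matrix has loss greater than $\ell p/120$.*

*Proof.* Since $S^{-1}\preceq D^{-1}$ and $s_i\le2$ for $i>2\ell$, (3) gives
$$R(\mu)\le2\mu^2\ell p/a^2+q(2\ell+4p/\mu^2).$$
The choice $\mu^2=a\sqrt{2q/\ell}$ proves the first claim.

Split $X=(X_1,X_2,X_3)$ according to the blocks of $D$, and let $P$ project onto the column space of $X$. We have $I\preceq X_3'X_3\preceq2I$ and $\|(X_2,X_3)\|^2\le2a$. By Lemma 3(i) in the Appendix with $x=\sqrt p/5$, the following hold with probability at least $1-2e^{-p/50}$:
$$\sigma_q(X_3'E)\ge\sqrt p/2,\qquad\|PE\|\le1.45\sqrt p.\tag{10}$$
Assume (10), and suppose that a stationary $\widehat B$ has loss $L\le\ell p/120$. Write $H=\widehat B-B$, with row blocks $H_1,H_2,H_3$, and put $G=X'(E-XH)$. Set $d_j=0$ beyond the rank of $\widehat B$. Condition (9) implies $b\ge a$, so $\beta_1\ge\beta_2$ and $b\beta_1^2\ge p$.

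We first show that most factors are retained. We use Mirsky's (1960) inequality $\sum_j(\sigma_j(A)-\sigma_j(\widetilde A))^2\le\|A-\widetilde A\|_F^2$, and the fact that deleting rows cannot increase singular values. Because $\|H_1\|_F^2\le L/b$, at most $4L/p\le\ell/30$ indices $j\le\ell$ have $d_j<\beta_1/2$. Because $\|H_1\|_F^2+\|H_2\|_F^2\le L/a$, at most $\ell/30$ indices $j\le2\ell$ have $d_j<\beta_2/2$.

Next, most retained factors are substantially shrunk. The third row block of $B$ is zero, so the third block of (7) reads
$$X_3'Ev_j=X_3'XHv_j+(g_j/d_j)H_3v_j.$$
If $g_j<d_j$, then (10) and $|H_3v_j|\le|XHv_j|$ give $\sqrt p/2\le(\sqrt2+1)|XHv_j|$. Hence $|XHv_j|^2\ge p/24$, and there are at most $24L/p\le\ell/5$ such indices.

Remove these three groups of indices from $\{1,\dots,2\ell\}$. The remaining set $J$ has more than $3\ell/2$ elements, so its smallest element $i$ satisfies $i\le\ell$. Thus $g_i\ge d_i\ge\beta_1/2$.

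Let $V_J$ have columns $v_j$, $j\in J$. The singular values of $GV_J$ are the numbers $g_j$, $j\in J$. Its rows outside the first block have squared Frobenius norm at most
$$2a\|(PE-XH)V_J\|_F^2\le2a\big(1.45\sqrt{2\ell p}+\sqrt L\big)^2\le10a\ell p.$$
The first block has rank at most $\ell$. By Mirsky's inequality, the smallest $|J|-\ell\ge\ell/2$ of the $g_j^2$ sum to at most $10a\ell p$. So some $j\in J$ has $g_j^2\le20ap$. For this $j$, (7) yields
$$\gamma(\beta_1/2)^{2-\alpha}\le\gamma\frac{g_i}{d_i^{\alpha-1}}\le\frac{g_j}{d_j^{\alpha-1}}\le\sqrt{20ap}\,(\beta_2/2)^{1-\alpha}.$$
Squaring and substituting (8), we obtain $\gamma^2b^{2-\alpha}\le80a^{4-\alpha}$, contrary to (9). ▮

The lower bound in (6) follows. It is trivial for $\alpha=2$. For $\alpha<2$, take
$$X'X=D,\qquad\gamma=1,\qquad\ell=\lfloor r/2\rfloor\ge r/3,\qquad b=\kappa,\qquad a=(\kappa^{2-\alpha}/81)^{1/(4-\alpha)}.$$
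Then $a\ge\kappa^{(2-\alpha)/(4-\alpha)}/9$. If $a<1$ or $p<50q$, the right side of (6) is bounded and $\rho_\alpha\ge1$ suffices. Otherwise the probability in Theorem 3 exceeds $1/2$, and
$$\frac{\mathbb E\inf_\lambda L(\widehat B_\alpha(\lambda))}{\inf_\mu R(\mu)}\ge c\min\Big\{a\sqrt{\frac\ell q},\ \frac pq\Big\}.$$
Since $\Sigma=I$ is allowed for every $\eta$, this also gives the first minimum in (5).

The example does not depend on unequal scaling of the predictors. An orthogonal change of coordinates makes the diagonal of $D$ constant, and all the estimates above are equivariant under such a change. It also occurs for random designs. If the rows of $X$ are independent $\mathcal N(0,3D/(2n))$ vectors and $n\ge Cp$, then Lemma 3(i) gives $D\preceq X'X\preceq2D$ with probability at least $1-2e^{-cn}$.

## 4 Unequal Noise Levels

The second example explains the term $h$ in (5). To avoid fitting the noisiest responses, $\lambda$ must be close to their noise level, and it then removes signal from the quieter responses. The same concern motivates the calibrated regression of Liu, Wang and Zhao (2015). The next result shows that a small relative difference in noise levels is enough.

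For $1\le\ell\le q/2$, let
$$D=\operatorname{diag}(bI_\ell,\ I_{p-\ell}),\qquad B=\operatorname{diag}(\theta b^{-1/2}I_\ell,\ 0),\qquad\Sigma=\operatorname{diag}(I_\ell,\ (1+\eta)I_{q-\ell}).\tag{11}$$

**Theorem 4** *There is an absolute constant $\varepsilon\in(0,1)$ with the following property. In the setting (11), suppose that $0<\eta\le1$, $D\preceq X'X\preceq2D$, $b\ge1/(\varepsilon\eta)$ and $\theta^2=\varepsilon\eta p/b\ge q$. Then $\inf_\mu R(\mu)\le2\ell q+6\theta\sqrt{\ell pq}/b$. With probability at least $1/2$, $L(\widehat B_1(\lambda))>\ell\theta^2/8$ for every $\lambda\in[0,\infty]$.*

*Proof.* By (3), $R(\mu)\le\mu^2\ell\theta^2/b^2+2q(\ell+4p/\mu^2)$. Minimizing over $\mu$ gives the first claim.

The assumptions imply $q\le\theta^2\le\varepsilon^2\eta^2p$. Split $X=(X_1,X_2)$ according to $D$, and let $T=\|X_2\|_F^2\in[p/2,2p]$. Apply Lemma 3(ii) with $x=3$ to $X_2X_2'/2$ and to $X_1X_1'/(2b)$. With probability at least $1/2$,
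$$\|E'X_2X_2'E-T\Sigma\|\le C\sqrt{pq}\le C\varepsilon\eta p,\qquad\|X_1'E\|^2\le Cbq\le C\varepsilon\eta p.\tag{12}$$

Assume (12), and suppose that $\widehat B=\widehat B_1(\lambda)$ has loss at most $\ell\theta^2/8$. Since $L(0)\ge\ell\theta^2$, we have $\lambda<\infty$. Put $H=\widehat B-B$ and $G=X'(E-XH)$. If $v$ is a unit vector with $|XHv|\le\theta$, then
$$|X_1'XHv|^2\le2\varepsilon\eta p,\qquad|X_2'XHv|\le\varepsilon\eta\sqrt{2p},\qquad|X_2'Ev|\le C\sqrt p.$$
Expanding $|Gv|^2$ and using (12), we find for every such $v$ that
$$\big||Gv|^2-T\,v'\Sigma v\big|\le C\varepsilon\eta p.\tag{13}$$

We apply (13) to two vectors. Among the last $q-\ell\ge\ell$ coordinate vectors there is one, $w$, with $|XHw|\le\theta$. It satisfies $w'\Sigma w=1+\eta$.

For the second vector, let $Q$ project onto the first $\ell$ coordinates of $\mathbb R^q$. Let $B_1$ and $H_1$ consist of the first $\ell$ rows of $B$ and $H$, and let $\Pi$ project onto the row space of $B_1+H_1$. Then $B_1(I-\Pi)=-H_1(I-\Pi)$, so
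$$\theta^2\operatorname{tr}\{Q(I-\Pi)\}\le b\|H_1\|_F^2\le\ell\theta^2/8.$$
Since $\operatorname{rank}(\Pi)\le\ell$, it follows that $\operatorname{rank}(\Pi)\ge7\ell/8$ and $\operatorname{tr}\{\Pi(I-Q)\}\le\ell/8$. Averaging over an orthonormal basis of the range of $\Pi$ produces a unit vector $v$ in the row space of $\widehat B$ with
$$|(I-Q)v|^2+|XHv|^2/\theta^2\le2/7.$$
In particular, $v'\Sigma v\le1+\eta/2$ and $|XHv|\le\theta$.

Lemma 1 gives $|Gw|\le\lambda=|Gv|$, and this also holds when $\lambda=0$. By (13), $T\eta/2\le2C\varepsilon\eta p$. As $T\ge p/2$, this is false for a small enough absolute $\varepsilon$. ▮

To deduce $\rho_1\ge ch$, take $\ell=\lfloor r/2\rfloor$ and
$$A=\min\{(\varepsilon\eta\kappa\ell/q)^{1/2},\ (\varepsilon^2\eta^2p\ell/q^2)^{1/3}\}\asymp h.$$
We may assume $A\ge1$. Let $b=A^2q/(\varepsilon\eta\ell)$ and $X'X=D$. Then $1/(\varepsilon\eta)\le b\le\kappa$ and $\theta^2/q\ge A$, so Theorem 4 applies. It gives
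$$\frac{\mathbb E\inf_\lambda L(\widehat B_1(\lambda))}{\inf_\mu R(\mu)}\ge c\min\Big\{\frac{\theta^2}q,\ \sqrt{\frac{\varepsilon\eta b\ell}q}\Big\}=cA.$$
This completes the lower bounds in Theorems 1 and 2.

## 5 Tuning

We now show that no example is worse than these two. The following result contains the upper bounds of both Theorem 1 and Theorem 2, the case $\alpha=2$ being trivial.

**Theorem 5** *Let $1\le\alpha<2$, $s_1/s_p\le\kappa$ and $\operatorname{rank}(B)\le r$ with $1\le r\le q$. Let $I\preceq\Sigma\preceq(1+\eta)I$ with $0\le\eta\le1$. With $h$ as in (5), define $M\ge2$ by*
$$M^2=4+\min\{\kappa^{(2-\alpha)/(4-\alpha)}\sqrt{r/q},\ p/q\}+h.\tag{14}$$
*For every $\mu\in(0,\infty)$ there is a nonrandom $\lambda$ such that $\mathbb EL(\widehat B_\alpha(\lambda))\le CM^2R(\mu)$.*

In the notation of Lemma 1, directions with $\mu_j$ within a factor $M$ of $\mu$ are easy to compare with ridge regression. The work lies in the other directions, which depend on the noise. We choose $\lambda$ so that the main contribution of the noise cancels from the optimality conditions.

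*Proof.* **Step 1: separating signal from noise.** After orthogonal changes of coordinates, we may take $X=S^{1/2}$ to be diagonal and $Y=\Theta+E$ to be $p\times q$, where $\Theta=XB$. Replacing $(X,B)$ by $(X/\sqrt\mu,\sqrt\mu B)$ only relabels the tuning parameters, so we may also take $\mu=1$. Write
$$R=R(1),\qquad f=\sum_i\min\{s_i,1\}^2,\qquad T=\sum_{s_i\le1}s_i.$$
By (3),
$$\|(I+S)^{-1}\Theta\|_F^2\le R,\qquad qf\le4R.\tag{15}$$

Set to zero the rows of $\Theta$ with $s_i\le M$ and the rows of $E$ with $s_i>1$. The deleted part of $\Theta$ has squared norm at most $4M^2R$. The deleted part of $E$ has expected squared norm at most $2qf\le8R$. By Lemma 1(iii) and the triangle inequality, it suffices to bound the risk in the modified model. From now on $\Theta$, $E$ and $Y=\Theta+E$ denote the modified matrices, and (15) still holds.

If $\Theta=0$, take $\lambda=\infty$. Otherwise let $m=\operatorname{rank}(\Theta)$. Each nonzero row of $\Theta$ contributes 1 to $f$, so $1\le m\le\min\{r,f\}$. Also $s_1>M$, and hence $s_p>M/\kappa$.

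By Lemma 2 in the Appendix, there are an absolute constant $C_1\ge1$ and a random variable $\zeta\ge0$ such that
$$(T-\zeta)I\preceq E'SE\preceq(T+\eta T+\zeta)I,\tag{16}$$
$$\|S(S+uI)^{-1}E\|^2\le C_1\min\{p,f/u^2\}+\zeta\quad\text{for all }0<u\le1,\tag{17}$$
$$\Pr\{\zeta>C(f+q+x)\}\le Ce^{-x}\quad\text{for all }x\ge0.\tag{18}$$

**Step 2: the tuning parameter.** For a sufficiently large absolute constant $K\ge64C_1$, put
$$\omega=\frac{\alpha-1}{2-\alpha},\quad\nu=\frac qr,\quad\Lambda=\frac{qf}m,\quad\delta=KM^{3+2\omega}\Lambda,\quad\lambda=(T+\delta)^{(2-\alpha)/2}.\tag{19}$$
Note that $3+2\omega=(4-\alpha)/(2-\alpha)$. Since $m\le\min\{r,f\}$,
$$\Lambda\ge\max\{q,\ \nu f,\ q\sqrt{f/r}\},\qquad m\Lambda\le4R,\qquad m\,\mathbb E\zeta\le CR.\tag{20}$$
We also have
$$\eta T\le M^3\Lambda.\tag{21}$$
To see this, recall that $M^2\ge h$. Thus either $\eta\kappa\le M^4\nu$ or $\eta\sqrt{pr}\le M^3q$. In the first case use $T\le f/s_p\le f\kappa/M$, and in the second use $T\le\sqrt{pf}$.

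Take $G$, $v_j$ and $\mu_j$ from Lemma 1. Define a bias matrix $W$ and a fitted noise matrix $F$ by
$$Wv_j=\mu_j(S+\mu_jI)^{-1}\Theta v_j,\qquad Fv_j=S(S+\mu_jI)^{-1}Ev_j,$$
taking limits when $\mu_j=\infty$. The prediction error is $F-W$ and the residual is $W+E-F$. The nonzero rows of $W$ are disjoint from those of $E$ and $F$. Therefore
$$L=\|W\|_F^2+\|F\|_F^2,\qquad G'G=W'SW+(E-F)'S(E-F).\tag{22}$$
By Lemma 1(i) and (19), the vectors $Gv_j$ with $\mu_j<\infty$ are orthogonal and satisfy
$$|Gv_j|^2=(T+\delta)\mu_j^{-2\omega}.\tag{23}$$

Comparing coordinates gives
$$\sum_{\mu_j\le M}|Wv_j|^2\le M^2R,\qquad\sum_{\mu_j\ge1/M}|Fv_j|^2\le M^2\|SE\|_F^2,\qquad\mathbb E\|SE\|_F^2\le8R.\tag{24}$$
It remains to bound the bias where $\mu_j>M$ and the fitted noise where $\mu_j<1/M$.

**Step 3: directions that are shrunk too much.** Let $P_+=\sum_{\mu_j>M}v_jv_j'$. By (23) and Lemma 1(ii),
$$\|GP_+\|^2\le(T+\delta)M^{-2\omega}\le T+KM^3\Lambda.$$
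Also $\|FP_+\|_F\le\|SE\|_F$. Let $\Pi\preceq P_+$ be any orthogonal projection of rank at most $m$. By (22) and (16),
$$\begin{aligned}\|S^{1/2}W\Pi\|_F^2&\le\|G\Pi\|_F^2-\|S^{1/2}E\Pi\|_F^2+2\langle SE\Pi,F\Pi\rangle\\&\le m(KM^3\Lambda+\zeta)+2\|SE\|_F^2=:\Psi.\end{aligned}\tag{25}$$
The term $T$ has cancelled, and $\mathbb E\Psi\le CM^3R$ by (20) and (24).

The matrix $W$ need not have low rank, so we apply (25) to one band of eigenvalues at a time. For $k=0,1,\dots$, let $W_k$ and $\Theta_k$ consist of the rows with $2^kM<s_i\le2^{k+1}M$, and put
$$Z_k=\Theta_k\sum_{\mu_j>M}\frac{\mu_j}{2^kM+\mu_j}v_jv_j'.$$
The projection $\Pi_k$ onto the row space of $Z_k$ has rank at most $m$, and $\Pi_k\preceq P_+$. When $\mu_j>M$, each coordinate of $W_kv_j$ is the corresponding coordinate of $Z_kv_j$ times a number in $[1/2,1]$. Hence $\|W_kP_+\|_F\le\|Z_k\|_F$ and
$$\tfrac12\|Z_k\|_F^2\le\langle W_k,Z_k\rangle\le\|W_k\Pi_k\|_F\|Z_k\|_F.$$
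It follows that $\|W_kP_+\|_F^2\le4\|W_k\Pi_k\|_F^2\le4\Psi/(2^kM)$. Summing over $k$,
$$\mathbb E\|WP_+\|_F^2\le8\,\mathbb E\Psi/M\le CM^2R.\tag{26}$$

**Step 4: counting the directions that are shrunk too little.** Let
$$J=\{j:\mu_j<1/M\},\qquad\Phi=\sum_{j\in J}|Fv_j|^2,\qquad\chi=(\|SE\|_F^2+2\Phi)/\delta.$$
In this step and the next we work on the event $\zeta\le\delta/64$. By (16) and (21), $\|E'SE-TI\|\le\delta/4$ on this event. We claim that
$$|J|\le2m+2\chi.\tag{27}$$

For $j\in J$, (23) gives $|Gv_j|^2-T\ge\delta\mu_j^{-2\omega}\ge\delta$. Put $w_j=(|Gv_j|^2-T)^{-1/2}$, and let $V$ have columns $w_jv_j$, $j\in J$. Then $\|V\|^2\le1/\delta$ and $V'(G'G-TI)V=I$. For $Z=S^{1/2}WV$, identity (22) gives
$$Z'Z=I-V'(E'SE-TI)V+V'(E'SF+F'SE-F'SF)V.$$
The second term has operator norm at most $1/4$. The third has nuclear norm at most $(2\|SE\|_F\sqrt\Phi+\Phi)/\delta\le\chi$, because $s_i\le1$ on the nonzero rows of $F$. Thus every orthogonal projection $\Pi$ on $\mathbb R^{|J|}$ satisfies
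$$\tfrac34\operatorname{rank}(\Pi)-\chi\le\|Z\Pi\|_F^2\le\tfrac54\operatorname{rank}(\Pi)+\chi.$$

On the other hand, the matrix $\widetilde Z$ with columns $w_j\mu_jS^{-1/2}\Theta v_j$ has rank at most $m$. Its entries are $\widetilde Z_{ij}=(1+\mu_j/s_i)Z_{ij}$, and $\mu_j/s_i\le M^{-2}\le1/4$ on the nonzero rows. Let $\Pi$ project onto the kernel of $\widetilde Z$. Then
$$\tfrac34(|J|-m)-\chi\le\|Z\Pi\|_F^2\le\|Z-\widetilde Z\|_F^2\le\tfrac1{16}\big(\tfrac54|J|+\chi\big),$$
which implies (27).

**Step 5: the noise fitted in those directions.** We next show that
$$\sum_{j\in J}\min\{p,f/\mu_j^2\}\le|J|M^2\Lambda+8M^2R.\tag{28}$$
This is clear if $p\le M^2\Lambda$, so suppose $p>M^2\Lambda$. Then $p/q>M^2$ by (20), so the minimum in (14) is attained by its first entry. Hence
$$\kappa\le(M^2\sqrt\nu)^{3+2\omega}.\tag{29}$$
Put $\mu_0=1/(M\sqrt\nu)$. Since $p>M^2\nu f=f/\mu_0^2$, the definition of $f$ forces $s_p<\mu_0$. Consequently $s_1\le\kappa\mu_0$.

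Each index with $\mu_j\ge\mu_0$ contributes at most $f/\mu_0^2\le M^2\Lambda$ to (28). Now let $\mu_j<\mu_0$. Coordinatewise, $(E-F)v_j$ is no larger in absolute value than $Ev_j$. So (22) and (23) give
$$|S^{1/2}Wv_j|^2\ge T+\delta\mu_0^{-2\omega}-(T+\delta/4)\ge\tfrac12\delta\mu_0^{-2\omega}.$$
For $1\le s\le s_1$ we have $s/(s+\mu_j)^2\le4s_1/(1+s)^2$, and therefore
$$|S^{1/2}Wv_j|^2\le4s_1\mu_j^2|(I+S)^{-1}\Theta v_j|^2.$$
Combine these two inequalities and sum over $j$. Using (15), $\delta\ge M^{3+2\omega}\nu f$ and (29), we get
$$\sum_{\mu_j<\mu_0}\frac f{\mu_j^2}\le\frac{8fs_1\mu_0^{2\omega}R}\delta\le\frac{8\kappa\mu_0^{1+2\omega}R}{M^{3+2\omega}\nu}\le8M^2R.$$
This proves (28).

By (17), (27) and (28),
$$\Phi\le(2m+2\chi)(C_1M^2\Lambda+\zeta)+8C_1M^2R.$$
Since $C_1M^2\Lambda+\zeta\le\delta/32$, the part containing $\chi$ is at most $\|SE\|_F^2/16+\Phi/8$. Moving $\Phi/8$ to the left and using (20) and (24), we obtain
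$$\mathbb E\big[\Phi\,1\{\zeta\le\delta/64\}\big]\le CM^2R.\tag{30}$$

**Step 6: the exceptional event.** We always have $\Phi\le\|E\|_F^2$. Since $f+q\le2\delta/K$, (18) and the Cauchy–Schwarz inequality give
$$\mathbb E\big[\Phi\,1\{\zeta>\delta/64\}\big]\le Cpq\,e^{-c\delta}$$
for all large $K$, with constants that do not depend on $K$.

We check that $pe^{-c\delta}\le Cf$. If $p\le M^2\Lambda$, this follows from $p\le\delta$ and $f\ge1$. Otherwise (29) holds, and since $3+2\omega\le M^{3+2\omega}$,
$$\log\kappa\le2\log M^{3+2\omega}+(3+2\omega)\log\sqrt\nu\le3M^{3+2\omega}\nu\le3\delta/K.$$
Moreover $p\le\kappa^2f$, because $s_p>1/\kappa$. Thus $pe^{-c\delta}\le f$ once $K\ge6/c$.

The exceptional event therefore contributes at most $Cqf\le CR$. Together with (22), (24), (26) and (30), this proves the theorem. ▮

## 6 Discussion

The results delimit the claim that FES retains the accuracy of ridge regression. For Gaussian errors with $I\preceq\Sigma\preceq2I$ and optimal tuning, the claim is true up to a constant whenever $p=O(q)$, however correlated the predictors are. This agrees with the simulations of Yuan et al. (2007). When $p/q$ is large the claim can fail, even for a coefficient matrix of rank two.

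Changing the tuning rule does not remove the loss. By Theorem 3, neither does passing to a concave penalty on the singular values. For $\Sigma=I$, FES already attains the best possible order among $(1,1)$-stationary estimates. Adding a quadratic penalty with its own tuning parameter does remove the loss, simply because the enlarged family contains ridge regression. The reduced rank ridge regression of Mukherjee and Zhu (2011) is one such family. Our lower bounds show that the second parameter can be worth an unbounded factor.

Some questions remain. The tuning parameter in Theorem 5 depends on unknown quantities, as does the optimal ridge parameter, and we have not shown that GCV attains the upper bound. We have not determined the order for $r=1$ or for arbitrarily ill-conditioned $\Sigma$. Finally, our constants are not optimized, and the exact value of the worst-case ratio when $p=q$ is unknown to us.

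## References

[1] Ali, A., Kolter, J. Z. and Tibshirani, R. J. (2019), A continuous-time view of early stopping for least squares regression, *Proc. AISTATS*.

[2] Argyriou, A., Evgeniou, T. and Pontil, M. (2008), Convex multi-task feature learning, *Mach. Learn.*, **73**, 243-272.

[3] Bach, F. (2008), Consistency of trace norm minimization, *J. Mach. Learn. Res.*, **9**, 1019-1048.

[4] Bunea, F., She, Y. and Wegkamp, M. (2011), Optimal selection of reduced rank estimators of high-dimensional matrices, *Ann. Statist.*, **39**, 1282-1309.

[5] Dalalyan, A., Hebiri, M. and Lederer, J. (2017), On the prediction performance of the Lasso, *Bernoulli*, **23**, 552-581.

[6] Davidson, K. and Szarek, S. (2001), Local operator theory, random matrices and Banach spaces, in *Handbook of the Geometry of Banach Spaces*, Vol. I, North-Holland, Amsterdam, 317-366.

[7] Dhillon, P., Foster, D., Kakade, S. and Ungar, L. (2013), A risk comparison of ordinary least squares vs ridge regression, *J. Mach. Learn. Res.*, **14**, 1505-1511.

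[8] Giraud, C. (2011), A pseudo-RIP for multivariate regression, arXiv:1106.5599.

[9] Koltchinskii, V., Lounici, K. and Tsybakov, A. (2011), Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion, *Ann. Statist.*, **39**, 2302-2329.

[10] Laurent, B. and Massart, P. (2000), Adaptive estimation of a quadratic functional by model selection, *Ann. Statist.*, **28**, 1302-1338.

[11] Lewis, A. (1995), The convex analysis of unitarily invariant matrix functions, *J. Convex Anal.*, **2**, 173-183.

[12] Liu, H., Wang, L. and Zhao, T. (2015), Calibrated multivariate regression with application to neural semantic basis discovery, *J. Mach. Learn. Res.*, **16**, 1579-1606.

[13] Mirsky, L. (1960), Symmetric gauge functions and unitarily invariant norms, *Quart. J. Math.*, **11**, 50-59.

[14] Mukherjee, A. and Zhu, J. (2011), Reduced rank ridge regression and its kernel extensions, *Stat. Anal. Data Min.*, **4**, 612-622.

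[15] Negahban, S. and Wainwright, M. (2011), Estimation of (near) low-rank matrices with noise and high-dimensional scaling, *Ann. Statist.*, **39**, 1069-1097.

[16] Yuan, M., Ekici, A., Lu, Z. and Monteiro, R. (2007), Dimension reduction and coefficient estimation in multivariate linear regression, *J. R. Statist. Soc. B*, **69**, 329-346.

[17] Zhang, Y., Wainwright, M. and Jordan, M. (2017), Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators, *Electron. J. Statist.*, **11**, 752-799.

## Appendix – Bounds for Gaussian Matrices

**Lemma 2** *In the modified model of Section 5, with $f\ge1$, there are an absolute constant $C_1\ge1$ and a random variable $\zeta\ge0$ satisfying (16)–(18).*

We derive this from two standard estimates.

**Lemma 3** *Let $Z$ be an $n\times q$ matrix of independent standard normal variables, and let $x\ge0$.*

*(i) If $n\ge q$, each of the events $\sigma_1(Z)>\sqrt n+\sqrt q+x$ and $\sigma_q(Z)<\sqrt n-\sqrt q-x$ has probability at most $e^{-x^2/2}$.*

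*(ii) If $\Gamma$ is a fixed $n\times n$ matrix with $0\preceq\Gamma\preceq I$, then with probability at least $1-2e^{-x}$,*
$$\|Z'\Gamma Z-\operatorname{tr}(\Gamma)I\|\le C\Big\{\sqrt{(q+x)\operatorname{tr}(\Gamma^2)}+q+x\Big\}.$$

*Proof.* Part (i) is Theorem II.13 of Davidson and Szarek (2001). For (ii), fix a unit vector $v$. By Lemma 1 of Laurent and Massart (2000),
$$|v'Z'\Gamma Zv-\operatorname{tr}\Gamma|\le2\sqrt{y\operatorname{tr}(\Gamma^2)}+2y$$
except with probability $2e^{-y}$. The unit sphere of $\mathbb R^q$ has a $1/4$-net with at most $9^q$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on such a net. Take $y=x+q\log9$ and use a union bound. ▮

*Proof of Lemma 2.* Restrict all matrices to the rows with $s_i\le1$, and write $E=Z\Sigma^{1/2}$. Apply Lemma 3(ii) with deviation parameter $x$ to $\Gamma=S$ and $\Gamma=I$. For each $k\ge1$, also apply it with parameter $x+k$ to $\Gamma=S^2(S+2^{-k}I)^{-2}$, which satisfies $\operatorname{tr}(\Gamma^2)\le\operatorname{tr}(\Gamma)\le4^kf$.

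Since $k\le4^kf$ and $\|\Sigma\|\le2$, the following hold simultaneously for all $k$, except with probability $Ce^{-x}$:
$$\|E'SE-T\Sigma\|\le C(f+q+x),\qquad\|E\|^2\le C(p+q+x),$$
$$\|S(S+2^{-k}I)^{-1}E\|^2\le C(4^kf+q+x).$$
Given $0<u\le1$, choose $k$ with $2^{-k}<u\le2^{1-k}$. Then $4^k\le4/u^2$, and $\|S(S+uI)^{-1}E\|$ is at most both $\|E\|$ and $\|S(S+2^{-k}I)^{-1}E\|$. For a large enough absolute $C_1$, the smallest $\zeta\ge0$ satisfying (16) and (17) therefore satisfies (18). ▮
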